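# Attractors and Cointegration Rank in Nonlinear Stationary Systems with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary vector series that depend in an unknown nonlinear way on unobserved long memory trends and on less persistent errors. The errors may enter every variable and be correlated with the trends, and Gaussianity is not assumed. We prove an Erdős–Rényi law for runs of block means which recovers the whole set of long-run equilibria from one path. For polynomial systems it determines the cointegration rank and all the cointegrating relations, with no condition on degrees or Hermite ranks. Over Lipschitz systems the minimax rate is logarithmic, and we find it exactly in part of the parameter range. For polynomial systems satisfying a rank condition, an eigenvalue problem built from sample cumulants estimates all relations of a given degree at a polynomial rate.

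## 1 Introduction

Since Engle and Granger (1987), the central questions of cointegration analysis have been how many long-run relations tie a group of series together, and what those relations are. Both have been answered for linear relations among stationary long memory series. Robinson (1994) estimated a single relation, Robinson and Yajima (2002) determined the rank, and Chen and Hurvich (2006) estimated the cointegrating subspaces of a model with unobserved components. Hualde and Nielsen (2022) survey the area, and Ammon, Hartl and Tschernig (2026) treat large panels with linear loadings.

Much less is known about nonlinear relations. Granger and Hallman (1991) proposed to describe them by a curved attractor. Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) estimate one equation with an observed nonstationary regressor, and Duffy and Mavroeidis (2024) give a representation theory for nonlinear autoregressions with stochastic trends. Nonlinear source separation, as in Hälvä et al. (2021), allows latent series but uses injective mixing and independent additive noise.

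The closest work to ours is Avarucci and Marinucci (2006). They estimate one stationary equation $y_t=g(x_t)+e_t$, where $x_t$ is Gaussian, has memory $d$ and is observed without error, and $g$ is a polynomial of known degree $K<1/(1-2d)$. They single out multiple relations as a much harder problem. They also leave open the choice of the degree and the Hermite rank, and note that nonlinearity breaks the symmetry between the variables. Here we treat multiple relations, in a form which needs no dependent variable.

We observe $Z_1,\dots,Z_n\in\mathbb R^p$, where
$$Z_t=G(x_t,\varepsilon_t).\tag{1}$$
The trends $x_t\in\mathbb R^q$ are stationary with long memory. The errors $\varepsilon_t$ have less memory and may be driven by the same shocks. Neither is observed, and $q$ and $G$ are unknown. The response of the mean to a lasting displacement of the trends, and the *attractor*, are
$$m(\theta)=\mathbb E\,G(x_0+\theta,\varepsilon_0),\qquad \mathcal E=\text{closure of }m(\mathbb R^q).\tag{2}$$
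A *cointegrating relation* is a polynomial vanishing on $\mathcal E$. We write $\mathcal I_K$ for the space of relations of degree at most $K$. When $m$ is a polynomial, the *cointegration rank* is the codimension of the attractor,
$$r=p-\max_\theta\operatorname{rank}\nabla m(\theta).$$

Theorem 1 recovers $\mathcal E$ almost surely, and Theorem 2 determines $r$ and $\mathcal I_K$. Theorem 3 shows that logarithmic rates are unavoidable when $G$ is only Lipschitz. Theorem 4 gives polynomial rates for polynomial systems under a rank condition.

The main idea is that the displacements in (2) actually occur in the sample. A trend of memory $d$ stays around any prescribed level for $M$ periods with probability at least $\exp(-CM^{1-2d})$. Errors of memory $d_\varepsilon<d$ behave atypically for that long with probability at most $\exp(-cM^{1-2d_\varepsilon})$. If $\log n$ lies between these two powers of $M$, the sample contains events of the first kind and none of the second. The levels at which $Z_t$ rests are then exactly the points of $\mathcal E$.

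Scanning logarithmic windows goes back to Erdős and Rényi (1970). Ghosh and Samorodnitsky (2009, 2010) studied the effect of long memory on large deviations and on such windows for linear processes. The low cost of constant shifts is also familiar for Gaussian fields (Bolthausen and Deuschel, 1993). We know of no earlier use of these phenomena to identify cointegrating relations.

Section 2 discusses definition (2) and recalls two tools. Section 3 treats identification and consistency, Section 4 treats rates, and Section 5 contains comments. The lemmas are proved in the Appendix. The letters $C,c$ denote positive constants which may change from line to line. We put $W_t=(x_t,\varepsilon_t)$ and write $W_t+\theta$ for $(x_t+\theta,\varepsilon_t)$. For a polynomial $P$, $|P|$ is the Euclidean norm of its coefficients. The distance between two subspaces is the norm of the difference of their orthogonal projections.

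## 2 Equilibria of nonlinear long memory systems

One might call a polynomial $P$ a relation whenever $P(Z_t)$ has less memory than $Z_t$. This cannot be used to count relations. If two independent centred series have autocovariances of order $u^{2d-1}$ at lag $u$, their product has autocovariances of order $u^{4d-2}$, so unrelated series would be cointegrated. By contrast, the attractor of two independent trends is $\mathbb R^2$, and $r=0$.

The function $m$ is the one used by Ho and Hsing (1997) to define the power rank. Three examples, with centred additive errors $e_t$, show what it means here.

1. If $Z_t=Bx_t+e_t$, then $\mathcal E$ is the range of $B$. Hence $\mathcal I_1$ is the usual cointegrating space and $r$ the usual rank.
2. If $Z_t=(x_t,\sum_{k=1}^Kb_kH_k(x_t)+e_t)$, with $x_t$ standard Gaussian and $H_k$ the Hermite polynomials, then $m(\theta)=(\theta,\sum b_k\theta^k)$. The equation of $\mathcal E$ has exactly the coefficients estimated by Avarucci and Marinucci.
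3. If $Z_t=(x_t^2,x_t^3)+e_t$ with the same $x_t$, then $m(\theta)=(\theta^2+1,\theta^3+3\theta)$. The relation is $z_2^2=(z_1-1)(z_1+2)^2$, and neither variable is a polynomial in the other.

The function $G$ itself cannot be recovered in general. Adding a short memory component of $\varepsilon_t$ to $x_t$, and adjusting $G$ accordingly, changes neither $Z_t$ nor $m$.

We now recall the two tools.

*Influence bounds* (compare Wu, 2005, and Kontorovich, 2014). Let $\eta_s$, $s\in\mathbb Z$, be i.i.d. with $\mathbb Ee^{c|\eta_0|^2}<\infty$. Let $Y$ be an integrable real function of them, and obtain $Y^{(s)}$ by replacing $\eta_s$ with an independent copy $\tilde\eta_s$. For $\nu\ge2$ and $\lambda\in\mathbb R$,
$$\|Y-Y^{(s)}\|_\nu\le b_s\ \ \forall s\quad\Longrightarrow\quad\|Y-\mathbb EY\|_\nu\le C_\nu\Big(\sum b_s^2\Big)^{1/2},\tag{3}$$
$$|Y-Y^{(s)}|\le b_s|\eta_s-\tilde\eta_s|\ \ \forall s\quad\Longrightarrow\quad\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{C\lambda^2\sum b_s^2}.\tag{4}$$
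Indeed, $Y-\mathbb EY$ is the sum of the martingale differences $\mathbb E[Y-Y^{(s)}\mid\eta_u,u\le s]$. Burkholder's inequality gives (3). By Jensen's inequality and symmetry, the conditional moment generating function of the $s$th difference is at most $\mathbb E\cosh(\lambda b_s|\eta_s-\tilde\eta_s|)$, which gives (4).

*Diagram formula* (Leonov and Shiryaev, 1959). Arrange random variables with all moments finite in the rows of a table. A *diagram* is a partition of the entries into cells, and a *link* is a cell meeting at least two rows. The diagram is *connected* if its links connect all the rows. The joint cumulant of the row products equals the sum, over connected diagrams, of the product of the joint cumulants of the cells.

## 3 Multiple nonlinear cointegration

We begin with the assumptions on (1).

**Assumption A.** The vectors $\eta_t$ are i.i.d. with mean zero, identity covariance and $\mathbb Ee^{c|\eta_0|^2}<\infty$.

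1) With $L$ the lag operator and $\frac12>d_1\ge\dots\ge d_q>0$,
$$x_t=\operatorname{diag}\{(1-L)^{-d_1},\dots,(1-L)^{-d_q}\}\sum_{j\ge0}\Psi_j\eta_{t-j},$$
where $\sum j\|\Psi_j\|<\infty$ and $\Psi=\sum\Psi_j$ has rank $q$.

2) The vector $\varepsilon_t=H(\eta_t,\eta_{t-1},\dots)$ is integrable, and
$$|H(y)-H(\tilde y)|\le\sum_{j\ge0}c_j|y_j-\tilde y_j|$$
for all sequences $y,\tilde y$ in a set of probability one. Here $c_j\le C(1+j)^{d_\varepsilon-1}$ with $0\le d_\varepsilon<d_q$, and $\sum c_j<\infty$ if $d_\varepsilon=0$.

Assumption A2 covers ARMA and ARFIMA errors and contracting nonlinear autoregressions. No exogeneity is imposed.

Write $x_t=\sum A_j\eta_{t-j}$ and $a_j=(1+j)^{d_1-1}$, and let $A_j,a_j,c_j$ vanish for $j<0$. The coefficients $\pi_j$ of $(1-L)^{-d}$ decrease and are asymptotic to a multiple of $j^{d-1}$. It follows that
$$\|A_j\|+c_j\le Ca_j,\qquad\sum_j\|A_{j+u}-A_j\|\le C|u|^{d_1},\tag{5}$$
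$$\sum_s\Big(\sum_{t=1}^Na_{t-s}\Big)^2\le CN^{1+2d_1},\qquad\sum_s\Big(\sum_{t=1}^Nc_{t-s}\Big)^2\le CN^{1+2d_\varepsilon}.\tag{6}$$
By (4), $W_t$ has sub-Gaussian tails. Let $\mathcal W=\mathbb R^q\times\operatorname{supp}\varepsilon_0$.

**Assumption B.** The function $\sigma(\theta)=1+\mathbb E|G(W_0+\theta)|$ is finite, and for all $\theta\in\mathbb R^q$ and $w,\tilde w\in\mathcal W$,
$$|G(w+\theta)-G(\tilde w+\theta)|\le C\sigma(\theta)\,|w-\tilde w|\,e^{C(|w|+|\tilde w|)}.$$

This makes $m$ and $\sigma$ locally Lipschitz. It holds for every Lipschitz $G$ and, by Lemma 3 below, for every polynomial $G$.

Cut the sample into consecutive *blocks* of length $\ell$. Let $\bar Z_j$, $\bar x_j$ and $S_j$ be the averages of $Z_t$, $x_t$ and $1+|Z_t|$ over block $j$. A *run* is a set of $J$ consecutive blocks, and it covers $M=J\ell$ periods. We estimate $\rho(z)=\operatorname{dist}(z,\mathcal E)$ by
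$$\hat\rho_n(z)=\min_{\text{runs}}\ \operatorname*{median}_{j\in\text{run}}\ \big\{|\bar Z_j-z|+\kappa S_j\big\},\tag{7}$$
where the median is the $\lceil J/2\rceil$th smallest value. The small penalty $\kappa S_j$ discounts blocks in which the series is too volatile for its mean to be informative. The function $\hat\rho_n$ is 1-Lipschitz.

**Assumption C.** As $n\to\infty$, we have $\ell\to\infty$, $\kappa\to0$ and
$$M^{1-2d_q}=o(\log n),\qquad \ell^5\log n\le M^{1-2d_\varepsilon},\qquad\kappa^{-1}\log\log n=\ell^{o(1)}.$$

For instance, take $\ell=\lceil\exp\sqrt{\log\log n}\,\rceil$ and $\kappa=1/\log\log n$. If $d_\varepsilon=0$, then $J=\lceil\ell^4\log n\rceil$ works for every system, so no tuning depends on unknown quantities. In general one may take $J=\lceil(\log n)^{1/(1-2\delta)}\rceil$ for any $\delta\in(d_\varepsilon,d_q)$.

The first lemma says that the trends rest at every level.

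**Lemma 1.** Let Assumption A hold and $\ell\to\infty$. For each $R$ there are $c_0,C>0$ with the following property. If $M^{1-2d_q}\le c_0\log n$ and $n$ is large, then with probability at least $1-n^{-2}$, for every $|\theta|\le R$ there is a run on which
$$\frac1J\sum_{j\in\text{run}}|\bar x_j-\theta|\le C\ell^{d_1-1/2}.$$

**Proof.** See the Appendix.

The second says that, apart from the level of the trends, every run is typical. For $t$ in block $j$ put $V_t=W_t-\bar x_j$, and let
$$\Delta_n=\sqrt{\log n}\,\big(\ell^{d_1}M^{-1/2}+M^{d_\varepsilon-1/2}\big).$$

**Lemma 2.** Let Assumption A hold. Let $U>0$, and let $\mathcal F$ be a family of at most $(\log n)^C$ real 1-Lipschitz functions; both may depend on $n$. Put
$$D_j=\max_{f\in\mathcal F}\Big|\frac1\ell\sum_{t\in\text{block }j}f(V_t)-\mathbb Ef(W_0)\Big|.$$
For large $n$, with probability at least $1-n^{-2}$, every run satisfies
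$$\frac1J\sum_{j\in\text{run}}D_j\le C\ell^{d_1-1/2}\sqrt{\log\log n}+C\Delta_n,\qquad\frac1M\sum_{t\in\text{run}}(|V_t|-U)_+\le Ce^{-cU^2}+C\Delta_n.$$

**Proof.** See the Appendix.

**Lemma 3.** Under Assumption A, Assumption B holds whenever each coordinate of $G$ is a finite sum of terms $P(x)e^{b'x}h(\varepsilon)$, with $P$ a polynomial and $|h(\varepsilon)-h(\tilde\varepsilon)|\le C|\varepsilon-\tilde\varepsilon|e^{C(|\varepsilon|+|\tilde\varepsilon|)}$.

**Proof.** See the Appendix.

We can now state the main result.

**Theorem 1.** Under Assumptions A–C, with probability one:

(i) for all large $n$, $\hat\rho_n(z)\ge\rho(z)$ for every $z\in\mathbb R^p$;

(ii) for every $R$, $\sup_{|\theta|\le R}\hat\rho_n(m(\theta))=O(\kappa)$.

Consequently $\hat\rho_n\to\operatorname{dist}(\cdot,\mathcal E)$ uniformly on compact sets, almost surely.

**Proof.** By the Borel–Cantelli lemma, the conclusions of Lemmas 1 and 2 hold almost surely for large $n$. So does the bound $\max_{t\le n}|x_t|\le\log n$.

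Let $\Theta_n=\{\theta\in\ell^{-1}\mathbb Z^q:|\theta|\le2\log n\}$. It has at most $(\log n)^C$ points, because $\ell\le M\le(\log n)^C$. For $\theta\in\Theta_n$ consider the $p+1$ functions
$$G_i(\cdot+\theta)/\sigma(\theta),\quad i=1,\dots,p,\qquad(1+|G(\cdot+\theta)|)/\sigma(\theta).$$
Each such $f$ has $\mathbb E|f(W_0)|\le1$, so Assumption B gives $|f(w)|\le Ce^{C|w|}$ on $\mathcal W$.

Take $U=(\log\ell)^{2/3}$. On $\mathcal W\cap\{|w|\le U+2\}$, the supremum and the Lipschitz constant of $f$ are at most $\Lambda=Ce^{CU}=\ell^{o(1)}$. Extend this restriction to a function $f^\circ$ on the whole space with the same bounds. The sub-Gaussian tails of $W_0$ give $|\mathbb Ef^\circ(W_0)-\mathbb Ef(W_0)|\le1/\ell$ for large $n$.

Apply Lemma 2 to the functions $f^\circ/\Lambda$. Assumption C gives $\Delta_n\le2\ell^{-2}$ and $\log\log n=\ell^{o(1)}$. Hence, for some $c\in(0,1)$, the average of $D_j$ over any run is at most $\ell^{-2c}$. Also, any run contains at most $CM\ell^{-2}=CJ/\ell$ times with $|V_t|>U+1$. Call block $j$ *good* if $D_j\le\ell^{-c}$ and $|V_t|\le U+1$ throughout it. In every run, the proportion of blocks that are not good is at most $\ell^{-c}+C/\ell$, which tends to zero.

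For a good block, let $\theta_j\in\Theta_n$ be nearest to $\bar x_j$. Then $Z_t=G(w_t+\theta_j)$, where $w_t=V_t+\bar x_j-\theta_j$ lies in $\mathcal W$ and $|w_t-V_t|\le C/\ell$. Therefore
$$|\bar Z_j-m(\theta_j)|+|S_j-\sigma(\theta_j)|\le C\Lambda\ell^{-c}\sigma(\theta_j)=o(\kappa)\,\sigma(\theta_j),\tag{8}$$
uniformly over good blocks. For large $n$ this yields $|\bar Z_j-m(\theta_j)|\le\kappa S_j$, and so
$$|\bar Z_j-z|+\kappa S_j\ge|m(\theta_j)-z|\ge\rho(z).$$
More than half of the blocks in every run are good, which proves (i).

For (ii), take the run supplied by Lemma 1. At least three quarters of its blocks have $|\bar x_j-\theta|\le C\ell^{d_1-1/2}=o(\kappa)$. Thus more than half have this property and are also good. For these blocks, (8) and the local Lipschitz continuity of $m$ and $\sigma$ give $|\bar Z_j-m(\theta)|+\kappa S_j=O(\kappa)$, uniformly in $|\theta|\le R$.

Finally, (ii) gives $\hat\rho_n(z)\le\min_{|\theta|\le R}|z-m(\theta)|+O(\kappa)$. As $R\to\infty$ this minimum decreases to $\rho(z)$, uniformly on compact sets. $\square$

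**Remark.** The statistic (7) uses only the data. Hence two systems which satisfy Assumptions A and B and generate the same law of $\{Z_t\}$ have the same attractor, provided some $\delta$ lies in $(d_\varepsilon,d_q)$ for both. They may have different numbers of trends and different shock distributions. When the errors have short memory the proviso is automatic, so $\mathcal E$, $r$ and every $\mathcal I_K$ are functions of the observable law.

We turn to the rank and the relations. Put $\tau=\sqrt\kappa$ and
$$\hat{\mathcal E}_n=\{z:\hat\rho_n(z)\le\tau\},\qquad\hat r_n=\frac{\log\int_{\hat{\mathcal E}_n}e^{-|z|}dz}{\log\tau}.$$
Among polynomials of degree at most $K$, let $\hat{\mathcal I}_K$ be any subspace of largest dimension on which
$$\sup_{z\in\hat{\mathcal E}_n}e^{-|z|}|P(z)|\le\sqrt\tau\,|P|.\tag{9}$$

**Theorem 2.** Under Assumptions A–C, with probability one:

(i) for every $K$, $\dim\hat{\mathcal I}_K=\dim\mathcal I_K$ for all large $n$, and $\hat{\mathcal I}_K\to\mathcal I_K$;

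(ii) if $m$ is a polynomial, then $\hat r_n\to r$, so the integer nearest to $\hat r_n$ equals $r$ for all large $n$.

**Proof.** Let $\mathcal E_R=\{m(\theta):|\theta|\le R\}$. By Theorem 1, for each $R$ and all large $n$,
$$\{z:\operatorname{dist}(z,\mathcal E_R)\le\tau/2\}\subset\hat{\mathcal E}_n\subset\{z:\rho(z)\le\tau\}.\tag{10}$$

(i) If $P\in\mathcal I_K$, the second inclusion bounds the left side of (9) by $C\tau|P|$. Hence eventually $\dim\hat{\mathcal I}_K\ge\dim\mathcal I_K$.

The spaces of polynomials of degree at most $K$ vanishing on $\mathcal E_R$ decrease with $R$, so they equal $\mathcal I_K$ for some $R$. By equivalence of norms on the quotient by $\mathcal I_K$, and by the first inclusion, the left side of (9) is at least $c\operatorname{dist}(P,\mathcal I_K)$. Every unit vector of $\hat{\mathcal I}_K$ is therefore within $C\sqrt\tau$ of $\mathcal I_K$. This gives both the reverse inequality of dimensions and the convergence.

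(ii) The rank of $\nabla m$ equals $p-r$ on a dense open set, so $\mathcal E_1$ contains a piece of a manifold of that dimension. By (10), $\int_{\hat{\mathcal E}_n}e^{-|z|}dz\ge c\tau^r$.

The Zariski closure $\mathcal V$ of $m(\mathbb R^q)$ has dimension $p-r$ (Bochnak, Coste and Roy, 1998, Section 2.8). Wongkew (1993) proved that for such a real algebraic set, and $\tau\le1\le u$, the $\tau$-neighbourhood of $\mathcal V\cap\{|z|\le u\}$ has volume at most $C\tau^ru^{p-r}$. Summing over unit shells and using (10) gives $\int_{\hat{\mathcal E}_n}e^{-|z|}dz\le C\tau^r$. Taking logarithms completes the proof. $\square$

**Remark.** The rank estimator uses no information on $q$, on degrees or on Hermite ranks. The observed series need not even have long memory in its autocovariances. For example, if $x_t$ is Gaussian with $d<1/4$, then $(x_t^2,x_t^4)$ plus independent white noise has summable autocovariances. Its attractor, an arc of a parabola, is still recovered.

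## 4 Rates of convergence

The procedure of Section 3 converges slowly. We first show that for general $G$ this is a property of the problem.

Fix the dimensions of $Z_t,x_t,\varepsilon_t,\eta_t$, numbers $0\le d_\varepsilon<d<\frac12$, and a large constant $C_0$. Let $\mathcal C$ be the class of systems satisfying Assumption A with $d_1=\dots=d_q=d$, for which:

- $G$ is $C_0$-Lipschitz and $\mathbb Ee^{|\eta_0|^2/C_0}\le2$;
- $\sum(1+j)\|\Psi_j\|\le C_0$ and $\Psi\Psi'\ge C_0^{-1}I$;
- $c_j\le C_0(1+j)^{d_\varepsilon-1}$, and $\sum c_j\le C_0$ if $d_\varepsilon=0$.

An estimated set should lie near the attractor and cover its central part. We measure its error by
$$\mathcal L(\hat{\mathcal E})=\max\Big\{\sup_{z\in\hat{\mathcal E}}\rho(z),\ \sup_{|\theta|\le1}\operatorname{dist}(m(\theta),\hat{\mathcal E})\Big\}.$$

**Theorem 3.** Let $\beta=(d-d_\varepsilon)/(1-2d)$ and $\psi_n=(\log n)^{-\beta}+(\log n)^{-d}\sqrt{\log\log n}$.

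(i) A sublevel set $\hat{\mathcal E}$ of (7), suitably tuned, satisfies $\sup_{\mathcal C}\mathbb P\{\mathcal L(\hat{\mathcal E})>C\psi_n\}\to0$.

(ii) Every estimator satisfies $\sup_{\mathcal C}\mathbb P\{\mathcal L(\hat{\mathcal E})\ge c(\log n)^{-\beta}\}\to1$.

In particular, if $d_\varepsilon>2d^2$, the minimax rate is exactly $(\log n)^{-\beta}$.

**Proof.** (i) Take $\kappa=0$, $J=\lceil\log n\rceil$ and $\ell=\lfloor c(\log n)^{2d/(1-2d)}\rfloor$, with $c$ small enough for Lemma 1 to apply with $R=1$. The constants in the proofs of Lemmas 1 and 2 that are used here are uniform over $\mathcal C$. We have $\ell^{d-1/2}\le C(\log n)^{-d}$ and $\Delta_n\le C\psi_n$.

Apply the first bound of Lemma 2 to the functions $G_i(\cdot+\theta)/C_0$, $\theta\in\Theta_n$. When $\max_{t\le n}|x_t|\le\log n$, every block satisfies
$$|\bar Z_j-m(\bar x_j)|\le C(D_j+1/\ell).$$
So with probability tending to one uniformly, at least three quarters of the blocks in every run have $|\bar Z_j-m(\bar x_j)|\le C\psi_n$. This gives $\hat\rho_n\ge\rho-C\psi_n$.

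In the run of Lemma 1, at least three quarters of the blocks have $|\bar x_j-\theta|\le C\psi_n$. At least half satisfy both bounds, so $\hat\rho_n(m(\theta))\le C_1\psi_n$ for all $|\theta|\le1$. The set $\{\hat\rho_n\le C_1\psi_n\}$ has the required property.

(ii) Let $\eta_t$ be Gaussian and $x_{at}=(1-L)^{-d}\eta_{at}$. For an integer $N$ put $\alpha=N^{d_\varepsilon-d}$ and
$$\varepsilon_t=\alpha\sum_{j<N}\pi_j\eta_{1,t-j},\qquad\xi_t=\sum_{j\ge N}\pi_j\eta_{1,t-j}.$$
Further coordinates of $\varepsilon_t$, if any, are zero. The coefficients of $\varepsilon_t$ are at most $C(1+j)^{d_\varepsilon-1}$ and have sum at most $CN^{d_\varepsilon}$. Since $\operatorname{Var}\xi_t\le CN^{2d-1}$, we can choose $N$ of order $(\log n)^{1/(1-2d)}$ so that this variance is at most $1/(16\log n)$. Then $\alpha$ is of order $(\log n)^{-\beta}$.

Compare $G=0$ with the function whose first coordinate is $(\alpha x_1-\varepsilon-\alpha/2)_+$ and whose other coordinates vanish. Both systems lie in $\mathcal C$. The first has attractor $\{0\}$. In the second, $Z_{1t}=\alpha(\xi_t-\frac12)_+$, so the sample is identically zero with probability at least $1-1/n$. Yet $|m(\theta)|\ge\alpha/2$ at $\theta=(1,0,\dots,0)$.

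Consider the set returned on the zero sample. If it contains a point of norm at least $\alpha/4$, its error in the first system is at least $\alpha/4$. Otherwise its error in the second is at least $\alpha/4$.

The last assertion holds because $\beta<d$ exactly when $d_\varepsilon>2d^2$. $\square$

For polynomial systems we need not wait for rare runs. Their effect can be reproduced by reweighting the sample, and the Taylor coefficients of the reweighted mean are cumulants.

**Assumption D.** We have $d_1=\dots=d_q=d$ and $\varepsilon_t=\sum B_j\eta_{t-j}$ with $\|B_j\|\le c_j$. The map $G$ is a polynomial. For a polynomial map $F$ on $\mathbb R^p$, chosen by the user, the Jacobian
$$\Gamma=\nabla_\theta\,\mathbb EF(G(W_0+\theta))\big|_{\theta=0}$$
has rank $q$.

The choice $F(z)=z$ works when $\nabla m(0)$ has rank $q$, which is the multivariate form of Hermite rank one. Adding further monomials to $F$ weakens the condition.

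For a bandwidth $N$ and an integer $k\ge1$, define
$$\zeta_t=\frac1N\sum_{u=1}^NF(Z_{t+u}),\qquad v=\operatorname{tr}\operatorname{Var}\zeta_0,\qquad\mu(\lambda)=\sum_{j=0}^k\frac{v^{-j}}{j!}\operatorname{cum}(Z_0,\underbrace{\lambda'\zeta_0,\dots,\lambda'\zeta_0}_{j}).$$
Formally, $\mu$ is the Taylor polynomial of the mean of $Z_0$ under the weight $\exp(\lambda'\zeta_0/v)$. The next lemma shows that it parametrizes the attractor, up to a small error. Write $[\,\cdot\,]_k$ for the truncation of a polynomial in $\lambda$ at degree $k$, and put $\gamma=\min(d-d_\varepsilon,\,1-2d)$.

**Lemma 4.** Under Assumptions A and D, $v/N^{2d-1}$ has a positive limit as $N\to\infty$. Moreover, there are polynomial maps $\vartheta_N$ into $\mathbb R^q$, of degree at most $k$, such that
$$\big|\mu-[m\circ\vartheta_N]_k\big|=O(N^{-\gamma}).$$
They have bounded coefficients and vanish at zero, and their linear parts converge to a map of rank $q$.

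**Proof.** See the Appendix.

Let $\hat\mu$ be $\mu$ computed from the empirical distribution of $(Z_t,\zeta_t)$, $1\le t\le n-N$. On polynomials of degree at most $K$, define the linear map $\hat TP=[P\circ\hat\mu]_k$. Let $\tilde{\mathcal I}_K$ be spanned by the eigenvectors of $\hat T'\hat T$ with eigenvalues below $1/\log n$. For $K=k=1$ and one observed regressor, used as $F$, the fitted slope is a ratio of summed covariances. The method thus extends the weighted covariance estimator used by Avarucci and Marinucci.

**Theorem 4.** Let Assumptions A and D hold, let $k\ge K\deg m$, and let $N=\lfloor n^a\rfloor$ with $0<a<1/(k+1)$. Then $\mathbb P(\dim\tilde{\mathcal I}_K=\dim\mathcal I_K)\to1$ and
$$\operatorname{dist}(\tilde{\mathcal I}_K,\mathcal I_K)=O_p(\delta_n),\qquad\delta_n=N^{-\gamma}+\big(N^{k+1}/n\big)^{1/2-d}.$$

**Proof.** Put $\xi_t=v^{-1/2}(\zeta_t-\mathbb E\zeta_t)$. By (5) and Hölder's inequality, replacing $\eta_s$ changes any fixed polynomial in $W_t$ by at most $C_\nu a_{t-s}$ in $L^\nu$. By (3) and (6), all moments of $\xi_t$ are therefore bounded uniformly in $N$. The same replacement changes a fixed monomial in $(Z_t,\xi_t)$ by at most
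$$C\Big(a_{t-s}+\frac{v^{-1/2}}N\sum_{u=1}^Na_{t+u-s}\Big)$$
in $L^2$. Using (3) and (6) again, its sample mean has standard deviation $O(v^{-1/2}n^{d-1/2})=O((N/n)^{1/2-d})$.

The sample cumulants of $(Z_t,\xi_t)$ have errors of this order in probability, and so does the relative error in estimating $v$. The $j$th term of $\mu$ is $v^{-j/2}/j!$ times a cumulant of $(Z_0,\lambda'\xi_0)$, and $\mu$ has bounded coefficients. Together with Lemma 4 this gives $|\hat\mu-[m\circ\vartheta_N]_k|=O_p(\delta_n)$. Hence
$$\|\hat T-T_N\|=O_p(\delta_n),\qquad\text{where }T_NP=[P\circ m\circ\vartheta_N]_k.$$

Clearly $T_N$ vanishes on $\mathcal I_K$. We claim that $|T_NP|\ge c|P|$ for $P\perp\mathcal I_K$ and large $N$. Otherwise, passing to a subsequence, we obtain a unit $P\perp\mathcal I_K$ and a polynomial map $\vartheta$ with $[P\circ m\circ\vartheta]_k=0$, where $\vartheta(0)=0$ and the linear part of $\vartheta$ is onto. But $P\circ m$ is nonzero and has degree at most $k$. Its lowest homogeneous part remains nonzero after composition with an onto linear map, which is a contradiction.

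Thus, with probability tending to one, exactly $\dim\mathcal I_K$ eigenvalues of $\hat T'\hat T$ are at most $\|\hat T-T_N\|^2$, and the others exceed $c^2/4$. The threshold separates the two groups, since $\delta_n$ decays as a power of $n$. A unit $P\in\tilde{\mathcal I}_K$ then satisfies $c\operatorname{dist}(P,\mathcal I_K)\le|T_NP|\le2\|\hat T-T_N\|$, which completes the proof. $\square$

## 5 Comments and conclusions

When the trends have different memory parameters, the weaker ones may be moved into $\varepsilon_t$ without violating Assumptions A and B. Varying $\delta$ in the choice of $J$ therefore recovers a nested family of attractors, one for each memory level. This is the nonlinear counterpart of the decomposition into cointegrating subspaces of Chen and Hurvich (2006).

In the second example of Section 2, with polynomial errors as in Assumption D, Theorem 4 applies with $F(z)=z_1$. The restriction $K<1/(1-2d)$ is then unnecessary. Our error condition is, however, different from that of Avarucci and Marinucci. They allow $e_t$ to owe its lower memory to a high Hermite rank, even if the underlying $\varepsilon_t$ is as persistent as $x_t$. In our framework such an $\varepsilon_t$ is a further trend.

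Three questions remain open. For $d_\varepsilon\le2d^2$, the two logarithmic bounds in Theorem 3 do not match. We do not claim that the rate in Theorem 4 is optimal, and we do not know whether a polynomial rate is possible without its rank condition. Finally, we have given no limit distributions. Theorems 1 and 2 are mainly identification and consistency results, so the estimator of Theorem 4 is the natural starting point for inference.

## Appendix

**Proof of Lemma 1.** Fix $|\theta|\le R$. We construct a small perturbation of the shocks which moves $x_t$ by $\theta$, bound its cost in probability, and then use independent trials.

*Part I: the perturbation.* Let $\varphi_t$ equal one for $|t|\le M$, vanish for $|t|\ge2M$, and be linear in between. Its Fourier transform satisfies
$$|\hat\varphi(\omega)|\le C\min\{M,\,1/(M\omega^2)\}.$$
On some interval $|\omega|\le\omega_0$, the matrix $\Psi(\omega)=\sum\Psi_je^{-ij\omega}$ has the bounded right inverse $\Psi^+(\omega)=\Psi(\omega)^*\{\Psi(\omega)\Psi(\omega)^*\}^{-1}$. Define the real vectors
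$$h_s=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\Psi^+(\omega)\operatorname{diag}\{(1-e^{-i\omega})^{d_a}\}\,\theta\,\hat\varphi(\omega)e^{is\omega}\,d\omega.$$
The integrand is bounded by $C|\omega|^{d_q}|\hat\varphi(\omega)|$. Direct integration and Parseval's identity give
$$\sup_s|h_s|\le CM^{-d_q},\qquad\sum_s|h_s|^2\le CM^{1-2d_q},\qquad\sum_sA_{t-s}h_s=\theta\varphi_t+O(1/M).$$
The last error comes from omitting the frequencies $|\omega|>\omega_0$.

*Part II: the cost.* Choose a bounded vector function $\chi$ with $\mathbb E\chi(\eta_0)=0$ and $\mathbb E\eta_0\chi(\eta_0)'=I$. One is obtained by truncating $\eta_0$ at a high level, centring, and applying a linear map. Under $\mathbb P^*$, let the $\eta_s$ be independent with densities $1+h_s'\chi(\eta_s)$ relative to their original law. These densities are positive for large $M$. Their product converges in $L^2$, and
$$\mathbb E\Big(\frac{d\mathbb P^*}{d\mathbb P}\Big)^2\le\prod_s(1+C|h_s|^2)\le\exp(CM^{1-2d_q}).$$

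Under $\mathbb P^*$, $\eta_s$ has mean $h_s$ and uniformly bounded variance. For $1\le j\le J$ we thus have $\mathbb E^*\bar x_j=\theta+O(1/M)$, while (6) bounds the variance of $\bar x_j$ by $C\ell^{2d_1-1}$. Let $Y=J^{-1}\sum_{j=1}^J|\bar x_j-\theta|$. Then $\mathbb E^*Y\le y:=C\ell^{d_1-1/2}$, so $\mathbb P^*(Y\le2y)\ge\frac12$. If $c_0$ is small, the Cauchy–Schwarz inequality gives
$$\mathbb P(Y\le2y)\ge\tfrac14\exp(-CM^{1-2d_q})\ge\tfrac14n^{-1/4}.$$

*Part III: independent trials.* Let $x_t^\circ=\sum_{j\le\sqrt n}A_j\eta_{t-j}$, and define $Y^\circ$ from it as above. By (4), $x_t-x_t^\circ$ is sub-Gaussian with variance parameter $O(n^{d_1-1/2})$. Since $y\ge(\log n)^{-C}$, we have $\max_{t\le n}|x_t-x_t^\circ|\le y$ outside an event of probability at most $n^{-3}$. Hence $\mathbb P(Y^\circ\le3y)\ge n^{-1/4}/5$.

The sample contains at least $\sqrt n/2$ runs on which the truncated process uses disjoint sets of shocks. The probability that $Y^\circ>3y$ on all of them is at most $\exp(-n^{1/4}/10)$. So with probability at least $1-2n^{-3}$, some run has $Y\le4y$. A union bound over a $y$-net of $\{|\theta|\le R\}$, which has at most $(\log n)^C$ points, completes the proof. $\square$

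**Proof of Lemma 2.** Since the functions are 1-Lipschitz,
$$D_j\le|\bar x_j|+\max_{f\in\mathcal F}\Big|\frac1\ell\sum_{t\in\text{block }j}f(W_t)-\mathbb Ef(W_0)\Big|.$$
By (4)–(6), each coordinate of $\bar x_j$ and each centred average on the right is sub-Gaussian with variance parameter $C\ell^{2d_1-1}$. Therefore $\mathbb ED_j\le C\ell^{d_1-1/2}\sqrt{\log\log n}$. Also, $V_t$ has uniformly sub-Gaussian tails, so $\mathbb E(|V_t|-U)_+\le Ce^{-cU^2}$.

Let $Y$ be either of the two run averages in the statement. Then
$$|Y-Y^{(s)}|\le\frac1M\sum_{t\in\text{run}}|V_t-V_t^{(s)}|\le b_s|\eta_s-\tilde\eta_s|,$$
where
$$b_s=\frac1M\sum_{t\in\text{run}}(g_{t-s}+c_{t-s}),\qquad g_j=\frac1\ell\sum_{|u|<\ell}\|A_{j+u}-A_j\|.$$
By (5), $\sum_jg_j\le C\ell^{d_1}$; subtracting the block mean has made the filter summable. Young's inequality and (6) give
$$\Big(\sum b_s^2\Big)^{1/2}\le C\big(\ell^{d_1}M^{-1/2}+M^{d_\varepsilon-1/2}\big).$$
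By (4), $\mathbb P(Y>\mathbb EY+C\Delta_n)\le n^{-4}$ for a large enough $C$. There are at most $n$ runs, and the lemma follows. $\square$

**Proof of Lemma 3.** We first show that the support $\mathcal S$ of $W_0$ is all of $\mathcal W$. Fix $\theta$ and let $f(w)=\operatorname{dist}(w+\theta,\mathcal S)$. This function is 1-Lipschitz, and $f(W_t-\theta)=0$ almost surely. Hence $f(V_t)\le|\bar x_j-\theta|$ on block $j$. With $\mathcal F=\{f\}$ we obtain
$$\mathbb Ef(W_0)\le D_j+|\bar x_j-\theta|.$$
Choose bandwidths satisfying Assumption C and average over the run given by Lemma 1. By Lemmas 1 and 2, the averaged right side tends to zero. Thus $W_0+\theta\in\mathcal S$ almost surely. So $\mathcal S$ is invariant under all translations of $x$, and $\mathcal S=\mathcal W$.

For $G$ as in the lemma, the translates $G(\cdot+\theta)$ lie in a finite-dimensional space of continuous functions on $\mathcal W$. Since $\mathcal S=\mathcal W$, the quantity $\mathbb E|f(W_0)|$ is a norm on this space. It therefore dominates, up to a constant, the seminorm
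$$\sup_{w\ne\tilde w}\frac{|f(w)-f(\tilde w)|}{|w-\tilde w|\,e^{C(|w|+|\tilde w|)}},$$
which is finite for large $C$. This is Assumption B. $\square$

**Proof of Lemma 4.** Let $|\lambda|\le1$ and $g=\lambda'F\circ G$. For $j\ge1$,
$$N^j\operatorname{cum}(Z_0,\lambda'\zeta_0,\dots,\lambda'\zeta_0)=\sum_{t_1,\dots,t_j=1}^N\operatorname{cum}\big(G(W_0),g(W_{t_1}),\dots,g(W_{t_j})\big).\tag{11}$$
Expand $G$ and $g$ into monomials and apply the diagram formula, with rows $0,\dots,j$. Call a link *plain* if it has exactly two entries, both coordinates of $x$. Call a connected diagram a *tree* if all its links are plain and they form a tree on the rows.

*Part I: orders of magnitude.* We show that a tree contributes $O(N^{2dj})$ to (11), and that any other connected diagram contributes $O(N^{2dj-\gamma})$.

By linearity and the independence of the shocks, the cumulant of a link is at most $C\sum_s\prod b_{t-s}$ in absolute value. The product runs over the entries of the link, and $t$ is the time of the entry. The sequence $b$ is $a$ for a coordinate of $x$ and $c$ for a coordinate of $\varepsilon$. In particular, all cell cumulants are bounded. By stationarity, when bounding a diagram we may fix the time of any one row at zero and let the other times range over $[-N,N]$.

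Put $\tilde a_i=c_i+a_i^2$. This sequence satisfies the same conditions as $c_i$. We have
$$\sum_{|t|\le N}a_{t-s}\le CN^d,\qquad\sum_{|u|\le2N}\sum_ia_ia_{i+u}\le CN^{2d},\qquad\sum_{|u|\le2N}\sum_ia_i\tilde a_{i+u}\le CN^{d+d_\varepsilon},\tag{12}$$
where the last two bounds follow by separating $i\le4N$ from $i>4N$.

Starting from the fixed row, select links one at a time, each joining at least one new row to those already reached, until all rows are reached. Bound every other cell by a constant. In a selected link, bound by constants the factors belonging to all but one of its old rows. If the link brings in $u$ new rows, (12) bounds its sum over their times by $CN^{(u+1)d}\le CN^{2ud}$, uniformly in the old time. Summing in the reverse order of selection gives $O(N^{2dj})$ for every connected diagram.

Suppose some link is not plain. Fix one of its rows and select that link first. If it meets three or more rows, then $u\ge2$ and we gain a factor $N^{-d}$. If it meets two rows, its entries in one of them contribute at most $C\tilde a_{t-s}$, and the last bound in (12) gains a factor $N^{d_\varepsilon-d}$.

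Suppose instead that all links are plain but there is a cycle of length $l\ge2$. Fix a row on the cycle, and reach the rows outside the cycle by selecting links as before. Let $\phi(u)=(1+|u|)^{2d-1}$ for $|u|\le2N$, and zero otherwise. The sum over the other times on the cycle is at most
$$C\phi^{*l}(0)\le C\|\phi\|_2^2\,\|\phi\|_1^{l-2}\le CN^{2d(l-1)-\gamma}.$$
Here we used that $\|\phi\|_2^2$ is $O(N^{4d-1})$ for $d>\frac14$ and $O(\log N)$ otherwise. This proves the claim.

*Part II: the sum of the trees.* That tree diagrams add up to a composition of power series is a familiar principle in perturbation theory, and we verify it here. Let $\vartheta^{(i)}(\lambda)\in\mathbb R^q$ be $(vN)^{-i}$ times the total contribution of the trees to
$$\sum_{t_1,\dots,t_i=1}^N\operatorname{cum}\big(x_0,g(W_{t_1}),\dots,g(W_{t_i})\big).$$
It is homogeneous of degree $i$ in $\lambda$. Set $\vartheta_N=\sum_{i=1}^k\vartheta^{(i)}/i!$.

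In a tree for (11), removing row 0 partitions the other rows into subtrees $Q_1,\dots,Q_u$. Each is attached by one link to its own $x$-entry of row 0. Summing over the choice of these entries differentiates $G$ in $x$ a total of $u$ times. Summing over all partitions of the remaining entries of row 0 takes their expectation. The time sums factorize over the subtrees. Hence $(vN)^{-j}$ times the contribution of all trees to (11) equals
$$\sum_{\{Q_1,\dots,Q_u\}}\nabla^um(0)\big[\vartheta^{(|Q_1|)}(\lambda),\dots,\vartheta^{(|Q_u|)}(\lambda)\big],$$
where the sum is over partitions of $\{1,\dots,j\}$. By Faà di Bruno's formula, this is $j!$ times the part of degree $j$ of $m\circ\vartheta_N$.

*Part III: normalization.* Assumption A1 gives $A_j=\pi_j(\Psi+o(1))$. Therefore $\mathbb Ex_0x_u'=u^{2d-1}(c\Psi\Psi'+o(1))$ as $u\to\infty$, with $c>0$. The bounds of Part I for two rows give
$$\operatorname{Var}\zeta_0=\Gamma\operatorname{Var}\Big(\frac1N\sum_{t=1}^Nx_t\Big)\Gamma'+O(N^{2d-1-\gamma}).$$
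Thus $v/N^{2d-1}$ has a positive limit, and $vN$ has exact order $N^{2d}$. Parts I and II now show that $\vartheta_N$ has bounded coefficients and that $|\mu-[m\circ\vartheta_N]_k|=O(N^{-\gamma})$. Finally,
$$\vartheta^{(1)}(\lambda)=\frac1{vN}\sum_{t=1}^N\mathbb E(x_0x_t')\,\Gamma'\lambda$$
converges to a positive multiple of $\Psi\Psi'\Gamma'\lambda$, and this map has rank $q$. $\square$
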